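# LOWER BOUNDS FOR THE GENERALIZED CONDITIONAL GRADIENT METHOD UNDER GROWTH CONDITIONS AT THE MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredies and Lorenz obtained the rates of iterated hard shrinkage from a theorem on the generalized conditional gradient method. Its main hypothesis is quadratic growth of a Bregman distance at the minimizer, up to a finite-dimensional subspace. We show that once this subspace is allowed to be nontrivial, no choice of step sizes improves the exponent in their rate $\mathcal O(n^{-1/2})$. Every nonincreasing square-summable sequence is a lower bound for the errors on some problem in the plane, for all step sizes in $[0,1]$, provided the direction search returns extreme points. For a one-dimensional subspace and an injective operator, square summability is the exact threshold. For growth in all directions with a concave modulus, we compute the exact worst-case error of the best deterministic method in infinite dimensions. Under a normalization of the initial error, the original step size rule attains it up to absolute constants. For growth of order $q>2$ this gives the sharp rate $n^{-q/(q-2)}$ in the functional values.

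**Key words.** generalized conditional gradient method, Frank–Wolfe method, lower bounds, step size rules, growth conditions

**AMS subject classifications.** 46N10, 65K10, 90C25, 90C60

## 1. Introduction

The subject of this article is the speed at which conditional gradient methods can minimize

$$\Psi(u)=\frac{\|Ku-f\|^2}{2}+\Phi(u),\tag{1.1}$$

where $K:\mathcal H_1\to\mathcal H_2$ is a nonzero bounded linear operator between real Hilbert spaces and $\Phi$ is convex. Bredies and Lorenz [2] identified iterated hard shrinkage as such a method and deduced its rates from an abstract result, [2, Theorem 3.11]. That result is formulated with the Bregman distance

$$R(v)=\Phi(v)-\Phi(u^*)+\langle K^*(Ku^*-f),v-u^*\rangle\ \ge 0\tag{1.2}$$

at a minimizer $u^*$. If $R$ grows quadratically up to a finite-dimensional subspace and $K$ is injective, the error is $\mathcal O(n^{-1/2})$. If $R$ grows quadratically in all directions, the convergence is linear. We ask how much more these hypotheses can give.

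Several lines of work bear on this question.

**Lower bounds for particular step sizes [3, 9, 10].** Canon and Cullum [3] proved that the Frank–Wolfe method with exact line search is slow on certain polytopes. Other step sizes can overcome this obstruction [1, 19]. The recent low-dimensional bounds in [9, 10] also concern line search and short steps. On the example of [9], freely chosen step sizes terminate in two iterations.

**Lower bounds in high dimension [7, 11, 14].** These apply to large classes of methods, but need a dimension that grows with the number of iterations. They leave open whether good step sizes improve the exponent in a fixed dimension. Under an additional sharpness condition, the functional values are known to converge as $o(n^{-1})$ [17].

**Growth at the minimizer [4, 12, 13, 16].** Rates governed by the growth of $R$ go back to Dunn [4]. For $R(v)\ge c\|v-u^*\|^q$ with $q>2$, the best bound known to us for the functional values of the conditional gradient method is $\mathcal O(n^{-q(q-1)/(q(q-1)-2)})$, see [12, 16] and also [13]. The exponent $q/(q-2)$ was obtained in [12] for constraint sets that are uniformly convex everywhere, with gradients bounded away from zero.

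**Related classes in black-box optimization [6, 8].** By duality, growth of $R$ is an upper bound on the conjugate of $\Phi$ around one point. Goujaud, Taylor and Dieuleveut [6] study functions with such upper bounds and give optimal methods and lower bounds. Guille-Escuret et al. [8] prove that gradient descent is exactly optimal under two secant-type conditions at the minimizer. These are the closest precedents for our Theorem 2.5.

Our first contribution is a lower bound in the plane that holds for all step sizes, even those chosen with full knowledge of the problem. It also covers the classical Frank–Wolfe method. Our second contribution is the exact worst-case error under a growth modulus, together with a proof that the unmodified rule of [2] attains it up to constants. For $q=4$, for example, the exponent above improves from $6/5$ to $2$, and $2$ is optimal. All lower bounds concern classes of penalties. They are not statements about the particular $\ell^p$-penalties of [2].

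In §2 we state the algorithm and the results. Section 3 treats growth up to a subspace and §4 treats growth in all directions. Three examples are worked out in §5. The Appendix extends the upper bound of §4 to smooth convex discrepancy terms.

## 2. The algorithm and the main results

Throughout, $\Phi$ is proper, convex and lower semicontinuous, and $\Phi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. We fix a minimizer $u^*$ of (1.1).

ALGORITHM 2.1.

1. **Initialization.** Take $u^0$ with $\Phi(u^0)<\infty$.
2. **Direction search.** Let $v^n$ be a solution of
$$\min_v\ \langle K^*(Ku^n-f),v\rangle+\Phi(v).\tag{2.1}$$
3. **Step size.** Choose $s_n\in[0,1]$.
4. **Iteration.** Put $u^{n+1}=(1-s_n)u^n+s_nv^n$ and return to Step 2.

We write $r_n=\Psi(u^n)-\Psi(u^*)$. The step size rule of [2] is

$$s_n=\min\Big\{1,\frac{D_n}{\|K(v^n-u^n)\|^2}\Big\},\qquad D_n=\Phi(u^n)-\Phi(v^n)+\langle Ku^n-f,K(u^n-v^n)\rangle,\tag{2.2}$$

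with $s_n=1$ if the denominator vanishes. A run has *extreme directions* if each $v^n$ is an extreme point of the solution set of (2.1). Hard shrinkage has this property.

The first growth condition is the one used in [2].

CONDITION 2.2. *There is a closed subspace $M\subset\mathcal H_1$, with orthogonal projection $P_M$, such that for every $L>0$ and some $c(L)>0$,*
$$R(v)\ge c(L)\|P_M(v-u^*)\|^2\qquad\text{whenever }\|v-u^*\|\le L.$$

For the second, call $\omega:[0,\infty)\to[0,\infty)$ a *modulus* if it is continuous, concave, nondecreasing and positive on $(0,\infty)$.

CONDITION 2.3. *For a modulus $\omega$ we have $\|K(v-u^*)\|^2\le\omega(R(v))$ whenever $\Phi(v)<\infty$.*

We denote by $I_{\mathcal C}$ the function that is $0$ on $\mathcal C$ and $\infty$ elsewhere.

THEOREM 2.4.

(i) *Let $a_0\ge a_1\ge\dots\ge0$ with $0<\|a\|^2=\sum_n a_n^2<\infty$. There are a compact convex set $\mathcal C\subset\mathbf R^2$, contained in the disc of radius $45\|a\|$ about the origin, and a point $u^0\in\mathcal C$ with the following property. For*
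$$K=I,\qquad f=0,\qquad\Phi(x,y)=\tfrac{\mu}{2}y^2+I_{\mathcal C}(x,y),\qquad\mu\in\{0,1\},$$
*every run of Algorithm 2.1 from $u^0$ with extreme directions satisfies*
$$\|u^n-u^*\|\ge a_n\qquad\text{for all }n.$$
*For $\mu=1$, Condition 2.2 holds with $\dim M^\perp=1$ and $c(L)=\frac12$.*

(ii) *Let any problem (1.1) satisfy Condition 2.2 with $\dim M^\perp\le1$, and let $u^0$ be given. If $s_n=2/(n+n_0)$ with $n_0$ sufficiently large, then $\sum_n r_n<\infty$. If $K$ is also injective, then $\sum_n\|u^n-u^*\|^2<\infty$.*

One may take $a_n=(n+2)^{-1/2}/\log(n+2)$ in (i). For $\mu=0$ the algorithm is the Frank–Wolfe method for the squared norm on a planar convex set.

Given a modulus and $X_0>0$, define

$$T(X)=\max_{t\ge0}\frac{X\omega(t)-t^2}{X+2t+\omega(t)},\qquad X_{n+1}=T(X_n).\tag{2.3}$$

A *search method* is a deterministic procedure that accesses $\Phi$ in two ways. In a search, it submits any $g\in\mathcal H_1$ and receives some minimizer of $\langle g,\cdot\rangle+\Phi$. Between searches it may evaluate $\Phi$ at finitely many points. After $n$ searches it names an approximation $\hat u^n$. Its memory and other computations are unrestricted.

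THEOREM 2.5. *Let $\omega$ be a modulus, $R_0\ge0$ and $0<X_0\le\omega(R_0)$. Consider the problems with Condition 2.3, $\|K(u^0-u^*)\|^2\le X_0$ and $R(u^0)\le R_0$.*

(i) *There are step sizes, depending only on $\omega$ and $X_0$, with which Algorithm 2.1 achieves $\|K(u^n-u^*)\|^2\le X_n$ for all $n$ on all these problems.*

(ii) *For every search method there is such a problem with $\mathcal H_1=\mathcal H_2=\ell^2$, $K=I$, $f=0$ and $u^0=0$, and there are valid answers to the searches, such that $\|\hat u^n-u^*\|^2\ge X_n$ for all $n$.*

The rule (2.2) does almost as well without knowing $\omega$. Put
$$\gamma(t)=\frac{t}{t+\omega(t)}\quad(t>0),\qquad\gamma(0)=0.$$
This function is nondecreasing because $\omega(t)/t$ is nonincreasing.

THEOREM 2.6. *Let Condition 2.3 hold, at least at the points $v^n$, and use the rule (2.2). Then $V_n=\|K(u^n-u^*)\|^2+\frac32R(u^n)$ satisfies $\frac32r_n\le V_n\le2r_n$ and*
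$$V_{n+1}\le\big(1-\tfrac19\gamma(V_n)\big)V_n.\tag{2.4}$$
*If $\|K(u^0-u^*)\|^2\le X_0$ and $R(u^0)\le X_0\le\omega(X_0)$, then for all $n$,*
$$\|K(u^{45n}-u^*)\|^2\le9X_n,\qquad r_{45n}\le6X_n.$$

The proofs use the notation $z(v)=K(v-u^*)$, $e_n=z(u^n)$ and $z_n=z(v^n)$. Expanding the square in (1.1) gives
$$r_n=\tfrac12\|e_n\|^2+R(u^n).\tag{2.5}$$
Up to a constant, the functional in (2.1) is $\langle e_n,z(v)\rangle+R(v)$. Comparing $v^n$ with $u^*$ therefore gives
$$\langle e_n,z_n\rangle+R(v^n)\le0.\tag{2.6}$$

## 3. Convergence analysis with one flat direction

We begin with the lower bound. The set $\mathcal C$ has a flat bottom edge whose midpoint is the minimizer, and it widens quickly above that edge. A long step towards an end of the edge creates a horizontal error. The direction search then returns a point above the edge, so correcting the horizontal error raises the iterate again. Only short steps avoid this.

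Put $\theta_m=a_m/(\sqrt8\,\|a\|)$ and
$$\beta(y)=8\sum_{m\ge0}\theta_m\min\{y,\theta_m\},\qquad\mathcal C_1=\{(x,y):0\le y\le1,\ |x|\le1+\beta(y)\}.$$
The series converges uniformly. Hence $\beta$ is continuous and concave, with $\beta(0)=0$ and $0\le\beta\le1$. So $\mathcal C_1$ is a compact convex subset of $[-2,2]\times[0,1]$.

Consider the problem of Theorem 2.4(i) on $\mathcal C_1$. Its minimizer is $u^*=0$, and $R=\Phi$. For $\mu=1$, Condition 2.2 holds with $M$ the vertical axis and $c(L)=\frac12$.

LEMMA 3.1. *Fix $N$ with $\theta:=\theta_N>0$, and define*
$$P(\xi,\eta)=\eta+\tfrac{\theta}{3}|\xi|,\qquad Q=\min\{P,\tfrac\theta3\}.$$
*Every run on $\mathcal C_1$ with extreme directions satisfies*
$$Q(u^{n+1})\ge Q(u^n)-\frac{\theta}{6(N+1)}.$$

*Proof.* Write $u=u^n=(\xi,\eta)$ and $v=v^n=(x,y)$. The claim is trivial for $u=0$, so let $u\ne0$. The point $v$ minimizes $\xi x+\eta y+\frac\mu2y^2$ over $\mathcal C_1$. If $\xi\neq0$, then $x=-\operatorname{sgn}(\xi)(1+\beta(y))$. If $\xi=0$, then $\eta>0$ and the solution set is $[-1,1]\times\{0\}$, so $v=(\pm1,0)$. In both cases
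$$\xi x\le0,\qquad1\le|x|\le2,\qquad P(v)\ge\theta/3.$$

The segment $[u,v]$ meets the vertical axis at a point $w$ with
$$P(w)=\frac{|x|\eta+|\xi|y}{|x|+|\xi|}.$$
The function $P$ is affine on $[u,w]$ and on $[w,v]$. Whatever the step size, we therefore have $Q(u^{n+1})\ge\min\{Q(u),P(w)\}$. It remains to bound $P(w)$, which we do in three cases.

If $\eta\ge\theta$, then $|\xi|\le2\le2|x|$ gives $P(w)\ge\theta/3\ge Q(u)$.

If $y\ge\theta$, then
$$|x|\eta+|\xi|y\ge|x|P(u)+|\xi|\theta\big(1-\tfrac{|x|}{3}\big)\ge|x|P(u)+|\xi|\tfrac\theta3\ge(|x|+|\xi|)\,Q(u),$$
so again $P(w)\ge Q(u)$.

Finally, let $\eta<\theta$ and $y<\theta$. Comparing $v$ with the best point of $\mathcal C_1$ at height $\theta$ gives
$$|\xi|\big(\beta(\theta)-\beta(y)\big)\le(\theta-y)\big(\eta+\tfrac\mu2(\theta+y)\big)\le2\theta(\theta-y).$$
The terms with $m\le N$ in the definition of $\beta$ show that $\beta(\theta)-\beta(y)\ge8(N+1)\theta(\theta-y)$. Hence $|\xi|\le1/(4(N+1))$, and
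$$P(w)\ge\frac{\eta}{1+|\xi|}\ge\frac{Q(u)-\theta|\xi|/3}{1+|\xi|}\ge Q(u)-\frac{2\theta}{3}|\xi|\ge Q(u)-\frac{\theta}{6(N+1)}.\qquad\square$$

*Proof of Theorem 2.4(i).* Start at $(0,1)$, and fix $N$ with $\theta_N>0$. Then $Q(u^0)=\theta_N/3$, and Lemma 3.1 gives $P(u^N)\ge\theta_N/6$. Since $P(u)\le\frac76\|u\|$, we obtain $\|u^N\|\ge\theta_N/7$. This also holds when $\theta_N=0$.

Now multiply the set and the starting point by $7\sqrt8\,\|a\|$. All runs are multiplied by the same factor, so the bound becomes $\|u^N\|\ge a_N$. The scaled set lies within distance $7\sqrt{40}\,\|a\|<45\|a\|$ of the origin. ∎

*Remark 3.2.* The starting point is not special. On $\mathcal C_1$, the proof applies to any start of height $\eta>0$ as soon as $\theta_N\le3\eta$. The restriction to extreme directions matters only when $\xi=0$ exactly. It cannot be dropped, since one could otherwise step onto the vertical axis and select $v=u^*$.

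We turn to the converse, which uses open-loop step sizes as in [5]. Assume Condition 2.2 with $\dim M^\perp\le1$, and put $\varrho=\|e_0\|+1$. The set $\{v:R(v)\le\varrho\|z(v)\|\}$ is bounded. Choose a ball $\mathcal B$ of radius $L>0$ about $u^*$ that contains this set and $u^0$. Then $\mathcal B$ contains every minimizer of $\langle e,z(\cdot)\rangle+R$ with $\|e\|\le\varrho$.

Put $B=\|K\|L$ and $\kappa=\|K\|^2/c(L)$. Let $s_n=2/(n+n_0)$ for $n\ge-1$, with $n_0$ so large that
$$B^2\sum_{n\ge0}s_n^2\le1,\qquad(1+\kappa)s_0\le\tfrac12,\qquad12Bs_0\le\varrho.\tag{3.1}$$
By (2.6), $\|e_{n+1}\|^2\le\|e_n\|^2+s_n^2\|z_n\|^2$. Induction now shows that $\|e_n\|\le\varrho$ and $u^n,v^n\in\mathcal B$ for all $n$.

Take a unit vector $\nu\in\mathcal H_2$ with $K(M^\perp)\subset\mathbf R\nu$, and decompose $z(v)=x(v)\nu+y(v)$ with $y(v)\perp\nu$. Since $y(v)$ is an orthogonal projection of $KP_M(v-u^*)$,
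$$|x(v)|\le B,\qquad\|y(v)\|^2\le\kappa R(v)\qquad\text{for }v\in\mathcal B.\tag{3.2}$$
For $|t|\le\varrho$, let $\bar v(t)\in\mathcal B$ minimize $t\,x(\cdot)+R$, with $\bar v(0)=u^*$. Comparison with $u^*$ gives $t\,x(\bar v(t))\le0$.

LEMMA 3.3. *The numbers $\pi_n=\sup\{R(\bar v(t)):|t|\le12Bs_n\}$ are summable.*

*Proof.* By symmetry it suffices to treat $t>0$. For $0<t\le\varrho$, the number $g(t)=\min_v(x(v)+R(v)/t)$ lies in $[-B,0]$. For $0<t<t'\le\varrho$, inserting each minimizer into the other problem gives
$$R(\bar v(t))\le\frac{g(t)-g(t')}{1/t-1/t'}\le R(\bar v(t')).$$
Put $\tau_n=12Bs_n$. The supremum over $0<t\le\tau_n$ is therefore attained at $\tau_n$. For $n\ge1$ we have $1/\tau_n-1/\tau_{n-1}=1/(24B)$, so this supremum is at most $24B(g(\tau_n)-g(\tau_{n-1}))$. These bounds telescope, and their sum is at most $24B^2$. ∎

*Proof of Theorem 2.4(ii).* Write $e_n=\xi_n\nu+\eta_n$ with $\eta_n\perp\nu$. We measure the error by a quantity that ignores oscillations of $\xi_n$ on the scale of one step:
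$$W_n=h_n(\xi_n)+\|\eta_n\|^2,\qquad h_n(\xi)=\big(|\xi|-2Bs_{n-1}\big)_+^2.$$
Since $(1-s_n)s_{n-1}\le s_n$, we have $h_{n+1}((1-s_n)\xi)\le(1-s_n)^2h_n(\xi)$.

Fix $n$. Drop the index from $s_n,\xi_n,\eta_n$, and write $z_n=x\nu+y$. By the mean value theorem,
$$h_{n+1}\big((1-s)\xi+sx\big)=h_{n+1}\big((1-s)\xi\big)+2sx(\zeta-\bar\zeta),$$
where $|\zeta-(1-s)\xi|\le Bs$ and $\bar\zeta$ is the point of $[-2Bs,2Bs]$ nearest to $\zeta$. With $\chi=(\zeta-\bar\zeta)/(1-s)$ we get
$$W_{n+1}\le(1-s)^2W_n+2s(1-s)\big(\chi x+\langle\eta,y\rangle\big)+s^2\|y\|^2.\tag{3.3}$$

Let $t=2(\xi-\chi)$. Then $(1-s)t/2$ differs from $\bar\zeta$ by at most $Bs$, so $|t|\le12Bs$. If $\chi\ne0$, then $\bar\zeta=2Bs\operatorname{sgn}\chi$, and $t$ has the sign of $\chi$. Writing $\bar v=\bar v(t)$ and $z(\bar v)=\bar x\nu+\bar y$, we conclude that $\chi\bar x\le0$.

The minimality of $v^n$ and of $\bar v$ gives
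$$\xi x+\langle\eta,y\rangle+R(v^n)\le\xi\bar x+\langle\eta,\bar y\rangle+R(\bar v),$$
$$(\xi-\chi)\bar x+\tfrac12R(\bar v)\le(\xi-\chi)x+\tfrac12R(v^n).$$
Add these inequalities and use $\chi\bar x\le0$ and (3.2):
$$\chi x+\langle\eta,y\rangle+\tfrac12R(v^n)\le\langle\eta,\bar y\rangle+\tfrac12R(\bar v)\le\tfrac12W_n+\tfrac{1+\kappa}{2}\pi_n.$$
We insert this into (3.3). As $\|y\|^2\le\kappa R(v^n)$ and $1-s-s\kappa\ge\frac12$,
$$W_{n+1}\le(1-s)W_n+s(1+\kappa)\pi_n-\tfrac s2R(v^n).$$

By convexity, $R(u^{n+1})\le(1-s)R(u^n)+sR(v^n)$. Hence $Z_n=W_n+\frac12R(u^n)$ obeys $Z_{n+1}\le(1-s_n)Z_n+s_n(1+\kappa)\pi_n$. Equivalently,
$$(n+n_0)Z_{n+1}\le(n+n_0-1)Z_n-Z_n+2(1+\kappa)\pi_n.$$
Summation and Lemma 3.3 yield $\sum_nZ_n<\infty$. By (2.5), $r_n\le2Z_n+4B^2s_{n-1}^2$, so $\sum_nr_n<\infty$.

If $K$ is injective, then $\|u\|\le C(\|Ku\|+\|P_Mu\|)$ for all $u$, because $M^\perp$ is finite-dimensional [2, Lemma 3.12]. With Condition 2.2 and (2.5), this gives $\|u^n-u^*\|^2\le C'r_n$. ∎

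*Remark 3.4.* Part (ii) is a real improvement over the rule (2.2), as a zigzag example in the spirit of [3] shows. Take $\mu=1$, $\mathcal C=[-1,1]\times[0,1]$, $u^0=(0,\frac15)$ and extreme directions. Write $u^n=(\xi_n,\eta_n)$, and suppose that $0<\eta_n\le\frac15$ and $|\xi_n|\le3\eta_n^2$. Direct calculation gives
$$s_n\le D_n=|\xi_n|+\xi_n^2+\tfrac32\eta_n^2\le5\eta_n^2,\qquad\eta_{n+1}=(1-s_n)\eta_n,$$
$$|\xi_{n+1}|=\frac{\eta_n^2(3+|\xi_n|)}{2((1+|\xi_n|)^2+\eta_n^2)}\le\tfrac32\eta_n^2\le3\eta_{n+1}^2.$$
So the supposition persists, and $\eta_{n+1}^{-2}\le\eta_n^{-2}+20$. Thus $\|u^n-u^*\|\ge(25+20n)^{-1/2}$, which is not square summable.

## 4. Convergence rates under a growth modulus

We first collect the properties of the recursion (2.3). For $X>0$ let
$$G(s,t)=(1-s)^2X-2s(1-s)t+s^2\omega(t),\qquad\Delta=X+2t+\omega(t).$$
Then $G(s,t)=X-2s(X+t)+s^2\Delta$. Its minimum in $s$ is attained at $(X+t)/\Delta\in[0,1]$, and
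$$\min_{s\in[0,1]}G(s,t)=X-\frac{(X+t)^2}{\Delta}=\frac{X\omega(t)-t^2}{\Delta}.\tag{4.1}$$

LEMMA 4.1. *The maximum in (2.3) is attained, and*
$$0<\Big(\frac{1-\gamma(X)}{1+\gamma(X)}\Big)^2X\le T(X)<X.\tag{4.2}$$
*If $t_n$ is a maximizer for $X_n$, then $\{t_n\}$ is bounded. Moreover, $X_n\to0$.*

*Proof.* Put $k=\omega(X)/X$ and $\vartheta=k/(k+2)=(1-\gamma(X))/(1+\gamma(X))$. Concavity gives $\omega(\vartheta X)\ge\vartheta kX$. So at $t=\vartheta X$ the value (4.1) is at least
$$X-\frac{(1+\vartheta)^2}{1+k}X=\vartheta^2X>0.$$
The expression (4.1) is continuous in $t$ and smaller than $X$. It is negative outside the set $\{t:t^2\le X\omega(t)\}$, which is bounded because $\omega$ grows at most linearly. This proves attainment and (4.2).

All $t_n$ satisfy $t_n^2\le X_0\omega(t_n)$, so they are bounded. By (4.1), $X_n-X_{n+1}\ge X_n^2/C$ for some $C>0$, and hence $X_n\to0$. ∎

*Proof of Theorem 2.5(i).* The function $G$ is continuous on $[0,1]\times[0,\infty)$, convex in $s$ and concave in $t$. Since $[0,1]$ is compact, Sion's minimax theorem [18] gives
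$$\min_s\sup_tG=\sup_t\min_sG=T(X).$$
Let $s_n$ attain the outer minimum on the left for $X=X_n$. If $\|e_n\|^2\le X_n$, then (2.6) and Condition 2.3 imply
$$\|e_{n+1}\|^2=\|(1-s_n)e_n+s_nz_n\|^2\le G\big(s_n,R(v^n)\big)\le X_{n+1}.\qquad\square$$

For the lower bound we construct a problem on which each of these estimates can be an equality and each search reveals at most one new coordinate. Choosing the coordinates adaptively is the resisting oracle technique of Nemirovski and Yudin [15].

*Proof of Theorem 2.5(ii).* Put $\Delta_j=X_j+2t_j+\omega(t_j)$ and
$$c_j=\frac{X_j+t_j}{\sqrt{\Delta_j}},\qquad d_j=\frac{t_j+\omega(t_j)}{\sqrt{\Delta_j}}.$$
From (4.1) one checks that
$$c_j^2=X_j-X_{j+1},\qquad c_jd_j=t_j+X_{j+1},\qquad d_j^2=\omega(t_j)-X_{j+1}.$$
For an orthonormal sequence $b_0,b_1,\dots$ in $\ell^2$, to be chosen below, define
$$u^*=\sum_{i\ge0}c_ib_i,\qquad p_j=\sum_{i\le j}c_ib_i+d_jb_j.$$
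By Lemma 4.1, $\sum_{i\ge j}c_i^2=X_j$. Since $p_j-u^*=d_jb_j-\sum_{i>j}c_ib_i$, we get
$$\|u^*\|^2=X_0,\qquad\langle u^*,p_j-u^*\rangle=t_j,\qquad\|p_j-u^*\|^2=\omega(t_j).\tag{4.3}$$

Let the epigraph of $\Phi$ be the closed convex hull of the upward vertical rays from the points
$$(0,X_0+R_0),\qquad(u^*,0),\qquad(p_j,0)\quad(j\ge0).\tag{4.4}$$
Then $\Phi$ is nonnegative, proper, convex and lower semicontinuous, and $\Phi(u^*)=0$. Its domain is bounded by (4.3) and Lemma 4.1.

Put $\ell(v,\phi)=\phi+\langle u^*,v-u^*\rangle$. The set
$$\{(v,\phi):\ \ell(v,\phi)\ge0,\ \ \|v-u^*\|^2\le\omega(\ell(v,\phi))\}$$
is closed and convex. It contains all the rays, by (4.3) and $X_0\le\omega(R_0)$, so it contains the epigraph. Its first inequality shows that $-u^*\in\partial\Phi(u^*)$. Hence $u^*$ minimizes (1.1) for $K=I$ and $f=0$, and $R(v)=\ell(v,\Phi(v))$. Its second inequality is then Condition 2.3. Also $R(0)\le R_0$, so the problem belongs to the required class.

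We now choose the $b_n$ while the method runs. Immediately before answering search number $n+1$, take $b_n$ orthogonal to $b_0,\dots,b_{n-1}$ and to the finitely many vectors the method has produced so far. These include $\hat u^n$ and the current query $g$. All later $b_j$ will be orthogonal to these vectors as well. If the method stops, continue choosing the $b_j$ by the same rule.

We must check that the answers do not depend on later choices. We have $\langle g,p_j\rangle=\langle g,u^*\rangle$ for all $j\ge n$. So the minimum of $\langle g,v\rangle+\phi$ over the points (4.4), and hence over the epigraph, is attained with $v\in\{0,p_0,\dots,p_n\}$. We return such a point, which depends only on $b_0,\dots,b_n$. An evaluation point either lies in the span of the vectors already chosen, in which case its coordinates determine $\Phi$, or lies outside the closed span of all the $b_j$, in which case $\Phi=\infty$.

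Finally, $\hat u^n$ is orthogonal to all $b_j$ with $j\ge n$. Therefore
$$\|\hat u^n-u^*\|^2\ge\sum_{j\ge n}c_j^2=X_n.\qquad\square$$

It remains to analyze the rule (2.2). A direction $v^n$ far from $u^*$ forces a short step, and the usual estimates treat such a step as nearly useless. But such a direction also has a large value $R(v^n)$, and the next lemma shows that this helps to reduce $\|e_n\|^2$.

LEMMA 4.2. *Use the rule (2.2), and abbreviate $X=\|e_n\|^2$, $\rho=R(u^n)$, $t=R(v^n)$ and $s=s_n$. Then*
$$D_n\ge X+\rho,\qquad\|e_{n+1}\|^2\le X+s(\rho-X-2t),\qquad R(u^{n+1})\le\rho+s(t-\rho).$$

*Proof.* We have $D_n=X+\rho-\langle e_n,z_n\rangle-t$, so the first claim follows from (2.6). The rule (2.2) ensures $s\|z_n-e_n\|^2\le D_n$. Hence
$$\|e_{n+1}\|^2=X+2s(\rho-t-D_n)+s^2\|z_n-e_n\|^2\le X+s(2\rho-2t-D_n),$$
which gives the second claim. The third is the convexity of $R$. ∎

*Proof of Theorem 2.6.* The comparison of $V_n$ with $r_n$ follows from (2.5). With $V=V_n$, Lemma 4.2 yields
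$$V_{n+1}\le V-s\big(X+\tfrac12\rho+\tfrac12t\big)\le V-\tfrac s3(V+t).\tag{4.5}$$
We may assume $V>0$. We have $D_n\ge\frac23V$ and $\|z_n-e_n\|^2\le2V+2\omega(t)$, so $s\ge V/(3(V+\omega(t)))$. Consequently,
$$V-V_{n+1}\ge\frac V9\cdot\frac{V+t}{V+\omega(t)}\ge\frac V9\,\gamma(V+t)\ge\frac V9\,\gamma(V).$$
This is (2.4).

Now let $X_0\le\omega(X_0)$, so that $\gamma(X_n)\le\frac12$ for all $n$. The convex function $2\log\frac{1+x}{1-x}$ is at most $5x$ on $[0,\frac12]$, as one sees at the endpoints. Thus (4.2) gives
$$X_{n+1}\ge X_n/9,\qquad X_{n+1}\ge e^{-5\gamma(X_n)}X_n.$$

We prove $V_{45n}\le9X_n$ by induction, starting from $V_0\le\frac52X_0$. Suppose the claim holds for $n$ and fails for $n+1$. Since $\{V_m\}$ is nonincreasing, $V_m>9X_{n+1}\ge X_n$ for all $m\le45(n+1)$. Applying (2.4) 45 times gives
$$V_{45(n+1)}\le9X_ne^{-5\gamma(X_n)}\le9X_{n+1},$$
a contradiction. Both final estimates of the theorem follow. ∎

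## 5. Examples

**5.1. Quadratic growth.** Let Condition 2.2 hold with $M=\mathcal H_1$ and use the rule (2.2). The directions are bounded, as shown in the proof of [2, Lemma 3.8]. Take $L$ with $\|v^n-u^*\|\le L$ for all $n$, and put $\kappa=\|K\|^2/c(L)$. The proof of [2, Theorem 3.11] gives a contraction factor $1-\Theta(\kappa^{-3})$ for large $\kappa$. In fact,
$$r_n\le2r_0\Big(\frac{\kappa+1}{\kappa+2}\Big)^n.\tag{5.1}$$

To see this, let $U_n=\|e_n\|^2+R(u^n)$, which lies between $r_n$ and $2r_n$. Lemma 4.2 gives $D_n\ge U_n$ and $U_{n+1}\le U_n-s(X+t)$. If $s<1$, then
$$\|z_n-e_n\|^2\le(\sqrt X+\sqrt{\kappa t})^2\le(1+\kappa)(X+t)$$
implies $U_{n+1}\le\frac{\kappa}{\kappa+1}U_n$. If $s=1$, then $U_{n+1}=\|z_n\|^2+t\le(1+\kappa)t$ and $U_{n+1}\le U_n-t$. These imply $U_{n+1}\le\frac{\kappa+1}{\kappa+2}U_n$, and (5.1) follows.

For $\omega(t)=\kappa t$, the supremum of $G(s,\cdot)$ is finite exactly when $s\le2/(\kappa+2)$, and it then equals $(1-s)^2X$. Therefore
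$$X_n=X_0\Big(\frac{\kappa}{\kappa+2}\Big)^{2n}.$$
So the true contraction factor is $1-\Theta(\kappa^{-1})$. For large $\kappa$, no search method improves the exponent in (5.1) by more than a factor $4+o(1)$.

**5.2. Growth of order $q>2$.** If $R(v)\ge c\|v-u^*\|^q$, then Condition 2.3 holds with $\omega(t)=\|K\|^2(t/c)^{2/q}$. Put $\alpha=1-2/q$. On bounded intervals, $\gamma(t)$ lies between two positive multiples of $t^\alpha$.

By (2.4), $V_n^{-\alpha}$ increases by at least a positive constant in each step, unless $V_n$ reaches zero. By (4.2), $X_n^{-\alpha}$ increases by at most a constant. Hence, for the rule (2.2) and $n\ge1$,
$$r_n\le Cn^{-q/(q-2)},\qquad X_n\ge c'n^{-q/(q-2)}.$$
By Theorem 2.5(ii) and (2.5), no search method has a better worst-case order.

**5.3. Bounded domains.** For $\omega\equiv1$ and $X_0=1$, the maximum in (2.3) is attained at $t=0$. We recover the classical value $X_N=1/(N+1)$.

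Now apply Theorem 2.4(i) with $a_0=\dots=a_N=1/(45\sqrt{N+1})$ and $a_n=0$ for $n>N$. The set $\mathcal C$ is then a hexagon in the unit disc. On it, the Frank–Wolfe method with extreme directions satisfies
$$\|u^N-u^*\|\ge\frac{1}{45\sqrt{N+1}}$$
for all step sizes. For this method the plane is thus as hard as Hilbert space, up to a factor of 45.

## 6. Conclusion

Under the hypotheses of [2, Theorem 3.11], changing the step sizes cannot improve the exponent $1/2$, even with a single flat direction in the plane. With one flat direction, the errors can be made square summable, and nothing more can be guaranteed. Under growth in all directions, the earlier estimates can be sharpened considerably, while the algorithm itself is already optimal up to constants in the sense of Theorem 2.6.

For $\dim M^\perp\ge2$ the lower bound still applies, but we do not know whether square-summable errors can always be achieved. Any better exponent for hard shrinkage with other step sizes must use more about the $\ell^1$-penalty than Condition 2.2.

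## Appendix. Smooth convex discrepancy terms

The results of [12, 16] allow general smooth objectives, so we record that (2.4) does not depend on the quadratic structure.

Let $\Psi=F+\Phi$ on a normed space, with $F$ convex and differentiable. Assume that for some seminorm $|\cdot|$ and all $u,w$ in the domain of $\Phi$,
$$F(w)\le F(u)+\langle F'(u),w-u\rangle+\tfrac12|w-u|^2.$$
Assume also that a minimizer $u^*$ and the directions $v^n$ exist. Define $R$, $v^n$ and $D_n$ with $F'(u)$ in place of $K^*(Ku-f)$.

PROPOSITION A.1. *Let $|v-u^*|^2\le\omega(R(v))$ on the domain of $\Phi$, and let $s_n=\min\{1,D_n/|v^n-u^n|^2\}$, with $s_n=1$ if the denominator vanishes. Then $V_n=2r_n-\frac12R(u^n)$ lies between $\frac32r_n$ and $2r_n$, and*
$$V_{n+1}\le\big(1-\tfrac1{24}\gamma(V_n)\big)V_n.$$

*Proof.* Let $\rho,t,s$ be as in Lemma 4.2. Put $X=2(r_n-\rho)$ and let $X'$ be the same quantity at step $n+1$. Convexity of $F$ gives $X\ge0$ and $D_n\ge r_n$. Also $V:=V_n=X+\frac32\rho$.

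Since $\langle F'(u^n)-F'(u^*),v^n-u^n\rangle=\rho-t-D_n$, smoothness yields
$$X'\le X+2s(\rho-t-D_n)+sD_n\le X+s\big(\rho-\tfrac12X-2t\big).$$
With the convexity of $R$, this gives $V_{n+1}\le V-\frac s3(V+t)$.

We may assume $V>0$. Now $D_n\ge V/2$ and $|v^n-u^n|^2\le2\omega(t)+2\omega(\rho)\le4\omega(V+t)$. Hence
$$s(V+t)\ge\tfrac18V\gamma(V+t)\ge\tfrac18V\gamma(V).\qquad\square$$

As in §5.2, growth of order $q>2$ at the minimizer alone therefore gives $r_n=\mathcal O(n^{-q/(q-2)})$ for these step sizes.
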